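# A short convergence proof for nested process-constrained batch Bayesian optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In process-constrained batch Bayesian optimisation, all experiments in a batch share the values of some control variables. The algorithm *pc-BO(nested)* of Vellanki et al. selects the shared values in an outer stage and the rest in an inner stage. Its main guarantee is that the average outer regret vanishes. The original proof treats the inner regret as observation noise and spends three lemmas showing that the variance of this noise becomes small. We observe that the variance only needs to be bounded, which is immediate. This gives a short proof in the same model, with the same confidence parameter and rate, and with probability one. We also examine the model itself, since the inner regret is really a bias. For the biased observations we prove convergence after one parameter of the outer stage is enlarged, and we show that the algorithm as printed can otherwise have linear regret.

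## 1 Introduction

Physical experiments are often run in batches on shared equipment. Alloy samples in one furnace can be removed at different times, but they all experience the same temperature. Vellanki et al. [1] formalised such situations as *process-constrained batch Bayesian optimisation*, a formulation since applied to multi-reactor systems [2].

The problem is to maximise an unknown continuous function $f(u,c)$ over a compact Euclidean domain $\mathcal X^{uc}\times\mathcal X^c$. In round $t$ we evaluate $K\ge2$ points
$$x_{t,j}=(u_{t,j},c_t),\qquad j=0,\dots,K-1,$$
with a common constrained part $c_t$. The outer objective, the inner regret and the average outer regret are
$$g(c)=\max_u f(u,c),\qquad r_t=g(c_t)-\max_j f(x_{t,j}),\qquad \bar R_T=\frac1T\sum_{t=1}^T\big(\max g-g(c_t)\big).$$

The main result of [1], its Lemma 4, is that $\bar R_T\to0$ for *pc-BO(nested)*. The proof bounds the inner regret using the analysis of GP-UCB-PE [3] and converts this to a variance bound. It then finds a time $T_0$ after which that variance is below the measurement noise, and treats the periods before and after $T_0$ separately.

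We show in Section 3.1 that all of these steps can be removed (Theorem 1). That section, with one elementary fact about sample paths, is the complete simplified proof. The remaining results go beyond the noise model of [1]. Theorem 2 proves convergence when the inner regret is treated as a bias, and Theorem 3 shows why this requires retuning the outer stage.

## 2 Related background

### 2.1 Bayesian optimisation

As in [1], we use centred Gaussian process (GP) priors with the squared exponential kernel. After rescaling coordinates, $k(x,x')=e^{-|x-x'|^2/2}$. A sample path $h$ on a compact set is almost surely Lipschitz and satisfies $\mathbb E\|h\|_\infty^2<\infty$ (see the supplementary material).

Let $H$ be the reproducing kernel Hilbert space of $k$. The feature $\phi(x)=k(x,\cdot)\in H$ has norm one. Write $\phi_s=\phi(x_s)$ and $\|v\|_M^2=\langle v,Mv\rangle$. After observations at $x_1,\dots,x_n$ with assumed noise variances $\lambda_1,\dots,\lambda_n$, the posterior has mean $\mu_n$ and variance
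$$\sigma_n^2(x)=\Big\langle\phi(x),\Big(I+\sum_{s\le n}\lambda_s^{-1}\phi_s\otimes\phi_s\Big)^{-1}\phi(x)\Big\rangle.\tag{1}$$

GP-UCB [4] maximises $\alpha_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$. The confidence parameter used in [1], for dimension $d$ and $\delta\in(0,1)$, is
$$\beta_t=2\log\big(t^{d/2+2}\pi^2/(3\delta)\big).\tag{2}$$

Let $\sigma^2>0$ be the variance of the measurement noise. The maximum information gain $\gamma_n$ is the largest value of $\frac12\log\det(I+\sigma^{-2}G)$ over kernel matrices $G$ of $n$ points. The only result we quote from the bandit literature, also used in [1], is that on a cube in $\mathbb R^d$, and hence on any subset of it,
$$\gamma_n=O(\log^{d+1}n)\qquad\text{[4, Theorem 5]}.\tag{3}$$

The notation $\tilde O$ hides powers of logarithms. Constants in almost sure bounds may be random.

### 2.2 Batch and nested optimisation methods

GP-UCB-PE [3] selects one batch member by GP-UCB and the others by maximising the posterior variance. The inner stage of *pc-BO(nested)* follows this pattern. We know of no convergence analysis of *pc-BO(nested)* other than [1]. Section 3.1 uses the standard determinant, optimism and discretisation arguments of Srinivas et al. [4], written out in full. Our contribution there is the observation that nothing else is needed.

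Fu et al. [5] also model an inner optimisation error as noise. Errors that are not noise have been handled by enlarging confidence bounds, for corrupted observations [6] and for misspecified objectives [7]. The work closest to Section 3.2 is that of Baumann et al. [8], who treat a finite outer domain with known bounds on the inner error. The bias term in our Lemma 3 is the one in their Lemma 3.4. We also use the ridge regression decomposition of [9], a least squares recursion going back to [10], and the idea of increasing the regularisation [11].

For finitely many arms, Kao et al. [12] explain that a leader needs a larger bonus to allow for the regret of its follower. Arora et al. [13] show that a UCB-type master over UCB learners can have nearly linear regret. Section 4 exhibits a related failure for *pc-BO(nested)*.

### 2.3 Inner regret as noise vs. inner regret as bias

The hypotheses of the main result are not listed in [1], so we make them explicit. Its regret inequality (6) is taken from Lemma 5.8 of [4]. That lemma concerns a sample from the prior, observed under centred Gaussian noise whose variance is known to the GP. The inner stage enters the proof in [1] only through an addition to this variance. The model analysed there is therefore the following.

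**Noise model.** The function $g$ is drawn from the outer prior, and the outer observation is $y_t=g(c_t)+\zeta_t$. Given $g$ and the earlier outer observations, $\zeta_t\sim N(0,\sigma^2+v_t)$, and the outer GP uses this variance. Here $v_t=\operatorname{Var}(r_t)$. We allow any numbers $0\le v_t\le\mathbb E r_t^2$, so the literal reading $v_t=0$ of equation (3) in [1] is included. Of $f$ we require only $\mathbb E\|f\|_\infty^2<\infty$, which is weaker than a GP prior on $f$.

This model is an idealisation, because the best value in a batch never exceeds $g(c_t)$. The exact description is as follows.

**Bias model.** Evaluations of $f$ carry independent $N(0,\sigma^2)$ errors, and the outer observation is
$$y_t=\max_jf(x_{t,j})+\epsilon_t=g(c_t)-r_t+\epsilon_t.$$
Here $\epsilon_t$ is either the error on the best batch member or a fresh $N(0,\sigma^2)$ error.

## 3 Proposed analysis

We first recall the algorithm. It maintains an outer GP on $\mathcal X^c$ and an inner GP on $\mathcal X^{uc}\times\mathcal X^c$, marked by superscripts $c$ and $uc$. Ties are broken by a fixed measurable rule.

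---

**Algorithm 1** *pc-BO(nested)* [1]. For $t=1,2,\dots$:

1. Choose $c_t$ to maximise $\alpha_t^c$.
2. Choose $u_{t,0}$ to maximise $\alpha_t^{uc}(\cdot,c_t)$.
3. For $j=1,\dots,K-1$, choose $u_{t,j}$ to maximise the inner posterior variance at $(\cdot,c_t)$, given all points selected so far.
4. Give the $K$ evaluations to the inner GP and $(c_t,y_t)$ to the outer GP.

---

### 3.1 Convergence analysis for pc-BO(nested)

For any sequence of points, put
$$V_n=\sigma^2I+\sum_{s\le n}\phi_s\otimes\phi_s,\qquad q_s=\|\phi_s\|^2_{V_{s-1}^{-1}},\qquad \Gamma_n=2(1+\sigma^{-2})\gamma_n.$$

**Lemma 1.** *We have $\sum_{s\le n}q_s\le\Gamma_n$. If all noise variances used to compute $\sigma_0,\dots,\sigma_{n-1}$ lie in $[\sigma^2,\Lambda]$, then $\sum_{s\le n}\sigma_{s-1}^2(x_s)\le\Lambda\Gamma_n$.*

*Proof.* The rank-one determinant formula gives $\prod_{s\le n}(1+q_s)=\det(I+\sigma^{-2}G)\le e^{2\gamma_n}$. Since $q_s\le\sigma^{-2}$,
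$$q_s\le(1+q_s)\log(1+q_s)\le(1+\sigma^{-2})\log(1+q_s).$$
Summing proves the first claim. Raising every noise variance in (1) to $\Lambda$ shows that $\sigma_{s-1}^2(x_s)\le\Lambda q_s$, which proves the second. ∎

**Lemma 2.** *Let $\beta_t^c>0$ be nondecreasing, and let the outer noise variances used up to round $T$ lie in $[\sigma^2,\Lambda_T]$. Suppose that for all large $t$ the inequality*
$$|g(c)-\mu^c_{t-1}(c)|\le\sqrt{\beta_t^c}\,\sigma^c_{t-1}(c)\tag{4}$$
*holds at $c_t$ and at some $c_t'$ with $\max g-g(c_t')=O(t^{-1/2})$. Then $\bar R_T=O\big(\sqrt{\beta_T^c\Lambda_T\gamma_T^c/T}\big)$.*

*Proof.* For large $t$,
$$g(c_t')\le\alpha_t^c(c_t')\le\alpha_t^c(c_t)\le g(c_t)+2\sqrt{\beta_t^c}\,\sigma_{t-1}^c(c_t).$$
The finitely many earlier rounds cost $O(1)$. By the Cauchy–Schwarz inequality and Lemma 1,
$$T\bar R_T\le O(\sqrt T)+2\sqrt{T\beta_T^c\Lambda_T\Gamma_T^c}.\qquad∎$$

We can now prove the main result of [1].

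**Theorem 1.** *In the noise model, with $\beta_t^c$ given by (2), almost surely*
$$\bar R_T=O\Big(\sqrt{\beta_T^c\gamma_T^c/T}\Big)\longrightarrow0.$$

*Proof.* Since $0\le r_t\le2\|f\|_\infty$, every outer noise variance is at most the constant $\Lambda=\sigma^2+4\,\mathbb E\|f\|_\infty^2$.

Fix a $t^{-1/2}$-net $D_t$ of $\mathcal X^c\subset\mathbb R^d$ with $O(t^{d/2})$ points. Given the earlier outer observations, $c_t$ is determined and each $g(c)$ is normal with mean $\mu_{t-1}^c(c)$ and standard deviation $\sigma_{t-1}^c(c)$. Hence (4) fails somewhere on $D_t\cup\{c_t\}$ with probability at most
$$(|D_t|+1)\,e^{-\beta_t^c/2}=O(t^{-2}).$$
By the Borel–Cantelli lemma, this almost surely happens only finitely often.

Let $c_t'$ be a point of $D_t$ nearest to a maximiser of $g$. As $g$ is Lipschitz, Lemma 2 applies with $\Lambda_T=\Lambda$. The resulting bound vanishes by (2) and (3). ∎

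This is the conclusion and the rate of [1], now with probability one for every $\delta$.

### 3.2 Convergence analysis with biased observations

The proof above never uses steps 2 and 3 of the algorithm. They become important in the bias model, to which we now turn.

For a function $h$ and $m\ge1$, define
$$a_h(m)=\inf_{h_0\in H}\big(\|h_0\|_H+2\sqrt m\,\|h-h_0\|_\infty\big).$$
We call $h$ *regular* if $a_h(m)=\tilde O(1)$. Every member of $H$ is regular, and so is every function on a finite domain. A sample from the prior is almost surely regular (see the supplementary material). This one condition therefore covers both the Bayesian and the frequentist assumptions.

**Lemma 3.** *Let $y_s=h(x_s)-b_s+\epsilon_s$, with arbitrary $b_s$. Suppose that, given the past, $x_s$ is determined and $\epsilon_s$ has mean zero and variance at most $\sigma^2$. There is a sequence $N_n$, almost surely $\tilde O(1)$, such that the posterior computed with any common noise variance $\lambda\ge\sigma^2$ satisfies*
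$$|h(x)-\mu_n(x)|\le\Big(a_h(1+n/\lambda)+\frac{\|b_{1:n}\|_2+N_n}{\sqrt\lambda}\Big)\sigma_n(x)\qquad\text{for all }n,x.$$

*Proof.* Put $S_n=\sum_{s\le n}\epsilon_s\phi_s$, $N_n=\|S_n\|_{V_n^{-1}}$ and $W=\lambda I+\sum_{s\le n}\phi_s\otimes\phi_s$. Then $\mu_n=W^{-1}\sum_{s\le n} y_s\phi_s$ and $\sigma_n(x)=\sqrt\lambda\,\|\phi(x)\|_{W^{-1}}$.

Take $h_0\in H$, and let $\eta=\|h-h_0\|_\infty$ and $e_s=(h-h_0)(x_s)-b_s$. Then
$$\mu_n-h_0=W^{-1}\Big(-\lambda h_0+\sum_{s\le n}e_s\phi_s+S_n\Big).$$
The three terms in brackets have $W^{-1}$-norms at most $\sqrt\lambda\|h_0\|_H$, $\|e_{1:n}\|_2$ and $N_n$. This is because $W$ dominates $\lambda I$, $\sum_s\phi_s\otimes\phi_s$ and $V_n$ respectively. Hence
$$|\mu_n(x)-h_0(x)|\le\Big(\|h_0\|_H+\frac{\eta\sqrt n+\|b_{1:n}\|_2+N_n}{\sqrt\lambda}\Big)\sigma_n(x).$$
Also $W\preceq(\lambda+n)I$, so $|h(x)-h_0(x)|\le\eta\le\eta\sqrt{1+n/\lambda}\,\sigma_n(x)$. Adding the two bounds and taking the infimum over $h_0$ gives the stated inequality.

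It remains to bound $N_n$. Since $V_n$ is determined by the past and $V_n\succeq V_{n-1}$,
$$\mathbb E[N_n^2\mid\text{past}]\le N_{n-1}^2+\sigma^2q_n.$$
By Lemma 1, $N_n^2+\sigma^2(\Gamma_{2^i}-\sum_{s\le n}q_s)$ is thus a nonnegative supermartingale for $n\le2^i$. Its maximal inequality gives
$$\Pr\Big(\max_{n\le2^i}N_n^2>i^2\sigma^2\Gamma_{2^i}\Big)\le i^{-2}.$$
The Borel–Cantelli lemma and (3) give $N_n=\tilde O(1)$. ∎

We apply Lemma 3 once to each stage. For the inner stage we allow any $0\le\beta_t^{uc}=\tilde O(1)$. This includes both (2), which defines the algorithm in [1], and the constant $\beta_1$ that appears in its analysis.

**Lemma 4.** *In the bias model, if $f$ is regular then $\sum_{t\le T}r_t^2=\tilde O(1)$ almost surely.*

*Proof.* Let $w_t$ be the largest inner posterior standard deviation on $\mathcal X^{uc}\times\{c_t\}$ at the start of round $t$. By Lemma 3 with $b=0$, we have $|f-\alpha_t^{uc}|\le\tilde O(1)\,w_t$ on this set. Since $x_{t,0}$ maximises $\alpha_t^{uc}$ there,
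$$r_t\le g(c_t)-f(x_{t,0})\le\tilde O(1)\,w_t.$$

Adding one point divides any posterior variance by at most $1+\sigma^{-2}$, because $V_{n+1}\preceq(1+\sigma^{-2})V_n$. By step 3, the variance at $x_{t,1}$ when it is selected is therefore at least $w_t^2/(1+\sigma^{-2})$. Lemma 1, applied to all $KT$ points in order of selection, gives
$$\sum_{t\le T}w_t^2\le(1+\sigma^2)\Gamma^{uc}_{KT}=\tilde O(1).\qquad∎$$

From now on, $\lambda_t$ denotes the common noise variance that the outer GP assigns to all its observations in round $t$.

**Theorem 2.** *In the bias model, let $f$ and $g$ be regular and $\mathcal X^c\subset\mathbb R^d$. Then $\bar R_T\to0$ almost surely under either of the following choices.*

*(a) Keep $\beta_t^c$ as in (2) and take $\lambda_t=\sigma^2+t/\log^{d+3}(t+2)$. Then $\bar R_T=O(1/\sqrt{\log T})$.*

*(b) Keep $\lambda_t=\sigma^2$ and take $\beta_t^c=t^\kappa$ for any $0<\kappa<1$. Then $\bar R_T=\tilde O(T^{(\kappa-1)/2})$.*

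*Proof.* Lemma 3 with $b_s=r_s$, together with Lemma 4, gives $|g-\mu_{t-1}^c|\le B_t\sigma_{t-1}^c$ everywhere, where
$$B_t=a_g(1+t/\lambda_t)+\tilde O(1)/\sqrt{\lambda_t}.$$
In case (a), $B_t$ grows at most like a power of $\log\log t$. In case (b), it grows at most like a power of $\log t$. In both cases $B_t\le\sqrt{\beta_t^c}$ for large $t$. Lemma 2, with $c_t'$ a maximiser of $g$, and (3) give the rates. ∎

Neither choice requires a known bound on the inner regret or on the norms of $f$ and $g$. Lemma 4 also gives $\frac1T\sum_{t\le T}r_t=\tilde O(T^{-1/2})$, so the same rates hold for the regret of the best batch member against $\max f$. If the best member cannot be identified because of noise, one may pass on the reading at $x_{t,0}$ instead, since Lemma 4 bounds the regret of that point.

When $\mathcal X^c$ is finite, as in the fibre experiment of [1], $g$ is automatically regular. In general its regularity is an assumption, just as the prior on $g$ is in [1].

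## 4 A counterexample

We now show that Theorem 1 cannot be carried over to the bias model with all parameters unchanged. Let $\sigma=1$, $M=11000K$ and
$$\mathcal X^c=\{0,3\},\qquad\mathcal X^{uc}=\{3,6,\dots,3M\},\qquad x^*=(3,3).$$
Let $\mathcal F$ be the open set of functions with
$$\tfrac58<f(u,0)<\tfrac34\ \text{ for all }u,\qquad\tfrac78<f(x^*)<1,\qquad0<f(u,3)<\tfrac18\ \text{ for }u\ne3.$$
The setting $c=3$ is optimal, but the inner stage has many poor points to explore there.

**Theorem 3.** *In the bias model, let both stages use (2) and let $\lambda_t\in[\sigma^2,2\sigma^2]$. As $\delta\to0$, the probability that $\liminf_T\bar R_T\ge1/8$ tends to one, uniformly over $f\in\mathcal F$.*

*Proof.* For either GP, let $n_x$ count the selections of $x$. Let $z(x)$ be the average noise-free response at $x$, taken to be $f(x)$ or $g(x)$ if $n_x=0$. The supplementary material shows that the posterior variance always lies in $[\frac1{2(n_x+1)},\frac2{n_x+1}]$. It also shows that, with probability tending to one uniformly in $f$, both GPs satisfy
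$$\frac13\sqrt{\frac{\beta_t}{n_x+1}}\le\alpha_t(x)-z(x)\le3\sqrt{\frac{\beta_t}{n_x+1}}\qquad\text{for all }t,x.\tag{5}$$
Assume (5), and take $\delta$ so small that $\beta_t^{uc}\ge\beta_t^c\ge72$.

Let $n$ count the completed batches with $c=3$, and let $p$ count the selections of $x^*$. We show by induction that
$$p\le n/8+324.\tag{6}$$
This holds initially, and only a round with $c_t=3$ can change $n$ or $p$. Consider such a round.

*Outer stage.* If $n\ge2592$, then (6) gives $z(3)\le\frac18+\frac pn\le\frac38$. Since $\alpha_t^c(3)\ge\alpha_t^c(0)\ge\frac58$, inequality (5) yields
$$n+1\le144\beta_t^c.\tag{7}$$
If $n<2592$, then (7) holds because $\beta_t^c\ge72$.

*Inner stage.* At each selection in this batch, a least selected point $x'$ with $c=3$ has count $p'\le K(n+1)/M=(n+1)/11000$. By (7), $p'+1\le\beta_t^{uc}/36$.

If $x^*$ is selected first, comparing it with $x'$ in (5) gives
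$$1+3\sqrt{\frac{\beta_t^{uc}}{p+1}}\ge\frac13\sqrt{\frac{\beta_t^{uc}}{p'+1}}\ge2.$$
The term $1$ is at most half of the middle expression, so $p+1\le324(p'+1)$. If $x^*$ is selected later in the batch, the variance bounds give $p+1\le4(p'+1)$ for the current counts. In either case its new count is at most $(n+1)/8+324$. This proves (6).

By (7), at most $144\beta_T^c=O(\log T)$ of the first $T$ rounds use $c=3$. Every other round has outer regret greater than $1/8$. ∎

The failure persists under a prior. The set $\mathcal F$ has positive probability, independent of $\delta$, when $f$ is drawn from the inner prior. The same is true when $g$ is drawn from the outer prior and $f(u,c)=g(c)-\frac78\mathbf 1\{c=3,\,u\ne3\}$. For small $\delta$, linear regret therefore occurs with probability greater than $\delta$.

## 5 Conclusion

In the model in which it was derived, the convergence theorem for *pc-BO(nested)* follows from the bound $r_t\le2\|f\|_\infty$ and a short GP-UCB argument. When the inner regret is treated as a bias, the algorithm as printed can fail. Enlarging either the outer noise variance or the outer confidence parameter restores convergence.

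We leave one variant of the bias model undecided. In it, the inner confidence parameter is frozen at $\beta_1$, while the outer stage keeps both (2) and a bounded noise variance. Theorems 1 and 2 allow a frozen inner parameter, but Theorem 3 uses its growth.

## Supplementary material

**Derivation of the sample path properties.** For $\nu\in\mathbb N^d$, let $\psi_\nu(x)=e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$. The Taylor expansion of $e^{x\cdot x'}$ gives the standard identity $k(x,x')=\sum_\nu\psi_\nu(x)\psi_\nu(x')$. Thus $h=\sum_\nu\xi_\nu\psi_\nu$, with independent standard normal $\xi_\nu$, is a sample from the prior.

Take norms over a ball containing the domain. Since $\sum_nC^n/\sqrt{n!}<\infty$ for every $C$, Minkowski's inequality shows that
$$Z=\sum_\nu e^{|\nu|}\,|\xi_\nu|\,\|\psi_\nu\|_{C^1}$$
has a finite second moment. As $\|h\|_{C^1}\le Z$, the path is Lipschitz and $\mathbb E\|h\|_\infty^2<\infty$.

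Let $h_n$ be the part of the series with $|\nu|\le n$. Then $\|h-h_n\|_\infty\le Ze^{-n}$. By the strong law of large numbers, $\|h_n\|_H^2\le\sum_{|\nu|\le n}\xi_\nu^2=O(n^d)$. Taking $n=\lceil\log m\rceil$ gives $a_h(m)=O(\log^{d/2}m)$, so $h$ is almost surely regular.

**Derivation of (5) in Theorem 3.** For either GP, let $G$ be the kernel matrix of its whole domain. The off-diagonal row sums of $G$ are at most $(1+2\sum_{i\ge1}e^{-9i^2/2})^2-1<0.05$. Hence $\frac12I\preceq G^{-1}\preceq2I$.

With noise variance $\lambda\in[1,2]$, the posterior precision $P=G^{-1}+\operatorname{diag}(n_x)/\lambda$ satisfies
$$\tfrac12\operatorname{diag}(n_x+1)\preceq P\preceq2\operatorname{diag}(n_x+1).$$
Inverting gives the variance bounds. They also hold within a batch, since variances depend only on the selected points.

Let $E_x$ be the sum of the measurement errors at $x$. Then $\mu_{t-1}-z=P^{-1}(E/\lambda-G^{-1}z)$. The vector $z$ has at most $2M$ entries, all in $[0,1]$, so the Cauchy–Schwarz inequality gives
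$$\frac{|\mu_{t-1}(x)-z(x)|}{\sigma_{t-1}(x)}\le\Big(2\sum_{x'}\frac{E_{x'}^2}{n_{x'}+1}\Big)^{1/2}+2\sqrt M.\tag{8}$$

The successive errors at each point are independent standard normals. By the law of the iterated logarithm and $n_x\le Kt$, we have $E_x^2/(n_x+1)\le Z_x\sqrt{\log(Kt+2)}$ for all $t$. Here $Z_x$ is almost surely finite, and its law does not depend on $f$ or $\delta$.

Since $\beta_t\ge\log t+\log(1/\delta)$, we have $\inf_t\beta_t/\sqrt{\log(Kt+2)}\to\infty$ as $\delta\to0$. With probability tending to one, uniformly in $f$, the right side of (8) is therefore at most $\frac12\sqrt{\beta_t}$ for all $t$ and both GPs. On this event, $\alpha_t(x)-z(x)$ lies between $\frac12\sqrt{\beta_t}\,\sigma_{t-1}(x)$ and $\frac32\sqrt{\beta_t}\,\sigma_{t-1}(x)$. The variance bounds now give (5).
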